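# On the Price of Privacy for Agents Sharing Unit-demand Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents who share a fixed number of unit-demand resources through a control unit that observes aggregate demands and broadcasts a signal. Costs are smooth and strongly convex, and the optimum is interior. Agents know $n$ and their own indices, but have no shared keys or direct links. We show that their long-term average allocations can converge to the exact social optimum while the law of everything an honest control unit ever observes is independent of the costs. The least time needed to reach a small error $\alpha$ with such perfect privacy is
$$\Theta\Big(\frac1\alpha+\frac{n}{\ln n}\ln\frac1\alpha\Big).$$
The upper bound uses an ordinary integral controller, and the lower bound covers all controllers and agent rules. If any fixed positive leakage per agent is allowed, the mean error can decay at a rate independent of $n$. Against a control unit that may broadcast falsely, exact optimality excludes pure differential privacy with any finite parameter. It remains compatible with arbitrarily small leakage in total variation.

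## I. Introduction

A city can count occupied parking spaces or charging points without recording who occupies them. Feedback schemes that steer a population using only such counts, or coarser signals, are therefore attractive [1]–[4]. Three benefits are hoped for: long-term allocations are socially optimal, individual costs stay private, and the communication does not grow with the population.

We start from the work of Alam, Shorten, Wirth and Yu [1], which extends the scheme of Griggs et al. [2] to several resources. It proves convergence for a constant broadcast signal, and leaves closed-loop convergence and its rate open. It also remarks that privacy follows because the control unit sees only aggregates. That inference needs care. A control unit that learns the optimal price can detect a change in a single cost (Remark 2.4). Can optimality and privacy hold together in this architecture, and at what speed?

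Work on differential privacy usually trades accuracy for privacy [5]–[7], or keeps exact convergence by restricting the pairs of costs that must be indistinguishable [8]. Secure computation avoids this trade but assumes private links [9]. Alpern and Schneider [10] obtained secret keys from anonymous transmissions, and Ishai et al. [11] based general secure computation on anonymity. These results suggest that privacy from an honest control unit is possible in principle. They do not give the speed of a loop whose only messages are the allocations themselves. Here the allocations also remain visible in aggregate forever, and the party to be kept uninformed relays every message.

Under the assumptions of Section II, we prove the following results.

1. With the control unit of [1] unchanged and a new rule for the agents, the loop is perfectly private and converges almost surely to the optimum (Theorem 3.6).
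2. Its settling time is optimal, up to constants, in both population size and accuracy (Theorem 4.1 and Corollary 4.2). In particular, perfect privacy requires a total broadcast of order at least $n$ bits.
3. For any fixed positive leakage per agent, exact optimality is attainable with a bound on the mean error that is independent of $n$ (Theorem 4.3).
4. If the control unit may lie, no exactly optimal scheme has pure differential privacy. However, leakage $\delta$ over the infinite horizon is attainable after a delay of $O(n\ln(n/\delta))$ steps. For fixed $n$, this dependence on $\delta$ is optimal (Theorems 5.1 and 5.2).

Classical ingredients are credited where they are used.

## II. Preliminaries

There are $n\ge3$ agents and $m$ resources with integer capacities $C=(C^1,\dots,C^m)$. At step $k\ge1$, agent $i$ demands $\xi_i(k)\in\{0,1\}^m$. The aggregate demand and the average allocation are
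$$S(k)=\sum_{i=1}^n\xi_i(k),\qquad y_i(k)=\frac1k\sum_{l=1}^k\xi_i(l).$$

Fix $0<\mu\le L$ and $0<\theta\le1/4$, and assume $2\theta n\le C^j\le(1-2\theta)n$ for all $j$. Let $\mathcal G$ consist of the twice continuously differentiable functions $g:\mathbb R^m\to\mathbb R$ with $\mu I\preceq\nabla^2g\preceq LI$ and $\|\nabla g(0)\|_\infty\le L$. Agent $i$ has a private cost $g_i\in\mathcal G$. The social optimum $y^*$ solves
$$\min\ \sum_{i=1}^ng_i(y_i)\quad\text{subject to}\quad\sum_{i=1}^ny_i=C.\tag{1}$$

**Definition 2.1 (Admissibility).** A profile $(g_1,\dots,g_n)\in\mathcal G^n$ is *admissible* if $y^*\in[\theta,1-\theta]^{nm}$.

All results concern admissible profiles. The positive constants $c,K$, which may change between occurrences, and those implicit in asymptotic notation depend only on $m,\mu,L,\theta$.

**Definition 2.2 (Scheme).** The control unit and the agents have independent private sources of randomness $R_0,R_1,\dots,R_n$, and all know $n,C,\mu,L,\theta$. After each step, the control unit broadcasts one message to all agents, computed from $R_0$ and the aggregates so far. Agent $i$ computes its demand from $i,g_i,R_i$ and the earlier broadcasts. A *scheme* is a choice of these rules. It is *exact* if $y(k)\to y^*$ almost surely for every admissible profile.

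Agents always follow their rules, and computation is unrestricted. All our constructions use the integral control unit of [1], with known gains $\tau^j>0$:
$$\Omega^j(k+1)=\Omega^j(k)-\tau^j\big(S^j(k)-C^j\big).\tag{2}$$
Agents recover $S(k)$ from consecutive signals.

### A. Optimality conditions

The optimum is characterized by feasibility and a common price $\lambda^*$:
$$\nabla g_i(y_i^*)=\lambda^*,\qquad i=1,\dots,n.$$
For admissible profiles, $\|\lambda^*\|_\infty\le2L\sqrt m$.

Our negative results use only the following costs, which are increasing on $[0,1]^m$. For a set $A$ of agents and $v\in[0,1]$, let
$$g_i^{A,v}(x)=\frac\mu2\|x\|_2^2+\mu\theta v\,x^1\,\mathbb 1\{i\in A\}.\tag{3}$$
Then $y_i^{*j}=C^j/n$ for $j>1$, and
$$y_i^{*1}=\frac{C^1}n+\theta v\Big(\frac{|A|}n-\mathbb 1\{i\in A\}\Big),\qquad\lambda^{*1}=\frac\mu n\big(C^1+\theta v|A|\big).\tag{4}$$
All these profiles are admissible.

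### B. Privacy and error

The *view* of the control unit consists of $R_0$ and the infinite sequence of aggregates. It determines all broadcasts.

**Definition 2.3 (Leakage).** Two admissible profiles are *neighbors* if they differ in one agent's cost. The *leakage* of a scheme is the supremum, over neighbors, of the total variation distance between the laws of the view. The scheme is *perfectly private* if this law is the same for all admissible profiles.

We use the maximal and mean errors
$$e(k)=\sup_g\mathbb E\max_i\|y_i(k)-y_i^*\|_\infty,\qquad\bar e(k)=\sup_g\frac1n\sum_i\mathbb E\|y_i(k)-y_i^*\|_\infty,$$
with suprema over admissible profiles. Clearly $\bar e(k)\le e(k)$.

**Remark 2.4 (Aggregation alone is insufficient).** Suppose that the signal, or its running average, converges almost surely to $\lambda^*$. By (4) with $|A|=1$, the view then distinguishes two neighbors with certainty, so the leakage is $1$.

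## III. Allocating resources through a perfectly private feedback loop

Let $G$ be the least power of two with $G\ge10/\theta$, and put $F=G+2$. We divide time into *frames* of $F$ steps. The first two steps of a frame are for *signalling*: through them the agents compute the optimum in secret. The other $G$ steps are for *service*: they deliver the computed shares with aggregate demand exactly $C$.

### A. Signalling

Put $w=\max\{1,\lfloor\theta\sqrt n\rfloor\}$, so that $w\le\min\{C^1,n-C^1\}$. Each frame has a publicly known set $W$ of signalling agents, of even size at most $2w$.

Agent $i\in W$ chooses a bit $b_i$ and demands $b_i$ and then $1-b_i$ units of resource 1. The first $C^1-|W|/2$ agents outside $W$ demand resource 1 in both steps. For $j>1$, the first $C^j$ agents demand resource $j$ in both steps. All other demands are zero.

These two steps reveal exactly $\sum_{i\in W}b_i$. The number $u_i^j(r)\in\{0,1,2\}$ of units that agent $i$ uses for signalling in frame $r$ is public, and $\sum_iu_i^j(r)=2C^j$.

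The next lemma is a classical coin-weighing bound [12], [13].

**Lemma 3.1 (Weighing).** For each $q\ge1$, there is a $0/1$ matrix with $q$ columns and $O(q/\ln(q+1))$ rows that is injective on $\{0,1,2\}^q$.

*Proof.* The case $q=1$ is trivial. A vector with $t\ge1$ nonzero entries is orthogonal to a uniformly random $0/1$ row with probability at most $\binom t{\lfloor t/2\rfloor}2^{-t}\le(t+1)^{-1/2}$, by the Erdős–Littlewood–Offord inequality. Take $h$ independent rows and separate the cases $t\le\sqrt q$ and $t>\sqrt q$. The expected number of nonzero vectors of $\{-2,\dots,2\}^q$ in the kernel is at most
$$(4q+1)^{\sqrt q}\,2^{-h/2}+5^qq^{-h/4}.$$
This is below $1$ for $h=\lceil Kq/\ln(q+1)\rceil$. ∎

A *batch* is a set of at most $w$ disjoint sender–receiver pairs, each with one bit to pass. If all members of these pairs hold a bit, we can reveal the sum within each pair as follows. Assign one column of the matrix to both members of a pair, and spend one frame on each row. Each member signals its bit multiplied by the matrix entry. The aggregates determine the pair sums and depend on nothing else.

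In a *trial*, both members of a pair use fresh fair bits. If their sum is $1$, both know the sender's bit, which remains uniform given all the sums. This is a form of the key exchange in [10]. To execute a batch, we repeat simultaneous trials for the pairs that still lack a key. One last weighing then publishes each message added to its key modulo two, with receivers contributing zero.

**Lemma 3.2 (Private links).** Consider a fixed list of $N$ batches. A message may depend on its sender's cost, on randomness not used in trials, and on messages received earlier. Then the law of the signalling aggregates does not depend on the costs. Except with probability $2^{-N}$, the list is completed in $O(N\sqrt n/\ln n)$ frames.

*Proof.* Trial sums are independent of all messages. Given those sums, the keys are independent fair bits, and each is used once. The published bits are therefore uniform and independent of all messages. This proves the first claim.

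After $t$ rounds of trials, the expected number of pairs still lacking a key is at most $w2^{-t}$. Weighing $q\le w$ pairs takes $O(q/\ln(w+1)+\min\{q,\sqrt w\})$ frames. Summing over $t$, the expected remaining duration of a batch, from any state, is at most some integer $D=O(\sqrt n/\ln n)$.

By Markov's inequality, the current batch ends within the next $2D$ frames with conditional probability at least $1/2$. The total duration is thus stochastically dominated by $2D\Gamma$, where $\Gamma$ is a sum of $N$ independent geometric variables of mean two. Since $\mathbb E(3/2)^\Gamma=3^N$, we obtain $\mathbb P(\Gamma>8N)\le3^N(2/3)^{8N}\le2^{-N}$. ∎

### B. Computing the shares

We use a gradient iteration with messages of bounded length, following the quantization idea of Tsitsiklis and Luo [14]. Put $\kappa=\mu/L$, choose an integer $J$ with $2^{-1/J}\ge1-\kappa/2$, and set $h_\nu=2^{-\lfloor\nu/J\rfloor}$. Start from $p=0$ and public vectors $x_i\in\{0,1\}^m$ with sum $C$. Iteration $\nu\ge0$ computes, coordinatewise,
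$$
\begin{aligned}
z_i&=\operatorname{round}\big((\nabla g_i(x_i)/L-p)/h_\nu\big),& Z&=\textstyle\sum_iz_i,\\
\bar z&=\lfloor Z/n\rfloor,&\tilde z_i&=\bar z+\mathbb 1\{i\le Z-n\bar z\},\\
x_i&\leftarrow x_i-h_\nu(z_i-\tilde z_i),&p&\leftarrow p+h_\nu\bar z.
\end{aligned}\tag{5}
$$

**Lemma 3.3 (Quantized iteration).** The iteration preserves $\sum_ix_i=C$. Before iteration $\nu$, we have $\max_i\|x_i-y_i^*\|_2=O(h_\nu)$. Moreover, $\|z_i\|_\infty=O(1)$ throughout.

*Proof.* Feasibility holds because $\sum_i\tilde z_i=Z$. Write $\gamma_i=\nabla g_i(x_i)/L$, and let $\bar\gamma$ be the mean of these vectors. Up to errors of at most $2h_\nu$ per coordinate, the new $x_i$ is $x_i-\gamma_i+\bar\gamma$ and the new $p$ is $\bar\gamma$.

Let $\varepsilon_i=x_i-y_i^*$. Then $\gamma_i=\lambda^*/L+H_i\varepsilon_i$ for a symmetric $H_i$ with $\kappa I\preceq H_i\preceq I$. Since $\sum_i\varepsilon_i=0$, the unperturbed update replaces $\varepsilon_i$ by $(I-H_i)\varepsilon_i$ minus the mean of these vectors. Let $\rho_\nu$ and $M_\nu$ be the root mean square and the maximum of $\|\varepsilon_i\|_2$. We get
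$$\rho_{\nu+1}\le(1-\kappa)\rho_\nu+2\sqrt m\,h_\nu,\qquad M_{\nu+1}\le(1-\kappa)M_\nu+\rho_\nu+2\sqrt m\,h_\nu.$$
Both start at most at $\sqrt m$. The choice of $J$ gives first $\rho_\nu=O(h_\nu)$ and then $M_\nu=O(h_\nu)$. Hence $\gamma_i$ and $p$ are within $O(h_\nu)$ of $\lambda^*/L$, which bounds $z_i$. ∎

For a suitable integer constant $c_0$, running $J(s+c_0)$ iterations gives a feasible $x$ with entries in $2^{-s-c_0}\mathbb Z$ and $\|x-y^*\|_\infty\le2^{-s}$. Draw $U$ uniformly from the points of this grid in $[0,G)^m$, and set
$$X_i=U+\sum_{l\le i}x_l,\qquad i=0,\dots,n.$$
We call $(x,X)$ a *plan of precision $s$*. Agent $i$ will learn $x_i$ and its *phase* $X_{i-1}\bmod G$.

To compute the plan without entrusting the data to one agent, we use the following result.

**Theorem 3.4 ([9], with composition as in [15]).** Let at least three parties have private links and follow their prescribed rules. Every function of finitely many input bits and fair random bits, with one output per party, has an errorless protocol with a fixed finite pattern of one-bit messages. The view of any single party can be simulated exactly, jointly with all outputs, from its own input and output. This property is preserved under sequential composition.

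**Lemma 3.5 (Computing a plan).** For $s\ge1$, a plan of precision $s$ can be computed by a fixed list of $O(s\sqrt n)$ batches. Only $O(n)$ pairs communicate, and each exchanges $O(s)$ bits. The messages received by agent $i$ can be simulated from $g_i$ and the totals $Z$ in (5).

*Proof.* We use two Boolean circuits, each with bounded fan-in and fan-out, size $O(n)$ and depth polylogarithmic in $n$.

The first takes the $z_i$ and returns $(\bar z,\tilde z_i)$ to agent $i$. It adds along a balanced binary tree and divides by $n$ at the root. It then passes the quotient and remainder down the tree. At each node, the left child receives as much of the remainder as its number of leaves allows, and the right child receives the rest. A node of height $h$ needs $O(h+1)$ gates, so the size is $O(n)$.

The second computes one binary digit of every phase. An upward and a downward pass through the tree compute all prefix sums with $O(n)$ additions. We perform these additions one digit at a time, retaining the carries. Each digit of $U$ is the sum modulo two of fresh bits from agents 1 and 2. Since $G$ is a power of two, $O(s)$ evaluations of each circuit suffice.

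Form $\lfloor n/3\rfloor$ disjoint triples of agents, and assign $O(1)$ gates of each circuit to each triple. Store the value of a wire as two random shares, summing to it modulo two, held by two different agents. Evaluate each gate by Theorem 3.4 among its triple and the holders of its inputs, producing fresh shares. Agents split their input bits into shares and receive both shares of their output bits.

Apart from its inputs and outputs, a single agent sees only independent fair shares and messages that can be simulated from them. Its phase is uniform because of $U$. Its other inputs and outputs, apart from fresh random bits, are determined by $g_i$ and the totals $Z$. This proves the last claim.

In one circuit evaluation, each agent sends and receives $O(1)$ bits. Greedy edge coloring therefore arranges the messages of each layer into $O(1)$ matchings. Cutting these into batches gives $O(n/w)$ full batches per evaluation, plus $O(1)$ further batches per layer. The total per evaluation is $O(\sqrt n)$. ∎

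### C. Serving the shares

Put $s_0=\lceil\log_2(2/\theta)\rceil$ and $T_0=\lceil Kn/\ln n\rceil$, with $K$ sufficiently large, and let
$$s_a=(F+1)^as_0,\qquad T_a=(F+1)^aT_0.$$
Epoch 0 consists of frames $1,\dots,T_0$. Epoch $a\ge1$ consists of frames $T_{a-1}+1,\dots,T_a$.

Let $(x(a),X(a))$ be the plan in force during epoch $a$. The initial plan is public: $x_i(0)=C/n$ and $X_i(0)=iC/n$. For each resource, whose index we suppress, define $P_i(r)=FrX_i(0)$ for $0\le r\le T_0$. For $a\ge1$ and $T_{a-1}\le r\le T_a$, define
$$P_i(r)=(F+1)(r-T_{a-1})X_i(a)+(T_a-r)X_i(a-1).\tag{6}$$
These definitions agree at the boundaries. The two coefficients in (6) are nonnegative integers with sum $Fr$. Finally, let
$$D_i(r)=\lfloor P_i(r)\rfloor-\lfloor P_i(r-1)\rfloor-\sum_{l\le i}u_l(r).\tag{7}$$
Service follows McNaughton's wrap-around rule [16].

> **Algorithm 1: Rule of agent $i$ in epoch $a$**
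>
> 1. In the signalling steps, take part in computing a plan of precision $s_a$, using Lemmas 3.2 and 3.5. Once it is finished, use $W=\emptyset$.
> 2. In frame $r$, demand each resource in the service steps numbered $D_{i-1}(r)+1,\dots,D_i(r)$ modulo $G$.
> 3. At the end of the epoch, adopt the new plan if its computation has finished. Otherwise keep the current plan.

**Theorem 3.6 (Perfect privacy and convergence).** Algorithm 1 with control unit (2) has the following properties.

(i) It is perfectly private.

(ii) It is exact, and for all $k\ge1$,
$$e(k)\le K\Big(\frac1k+\exp\Big(-\frac{ck\ln n}n\Big)\Big).$$

(iii) For all $j$ and $k$, $|S^j(k)-C^j|\le\sqrt n$.

(iv) The joint view of the control unit and any one agent $i$ can be simulated exactly from $g_i$ and the totals $Z$ in (5).

*Proof.* We first check the service rule. Because the coefficients in (6) are integers, agent $i$ knows $P_{i-1}(r)$ modulo $G$. It also knows $P_i(r)-P_{i-1}(r)$. It can therefore compute $D_{i-1}(r)$ modulo $G$ and the difference $D_i(r)-D_{i-1}(r)$.

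All planned shares lie in $[\theta/2,1-\theta/2]$. The increment of $P_i-P_{i-1}$ over one frame is $Fx_i(0)$ in epoch 0 and $(F+1)x_i(a)-x_i(a-1)$ afterwards. Since $F\theta\ge10$, it lies in $[4,F-4]$. The floors change it by less than two, and $0\le u_i(r)\le2$. Hence
$$0<D_i(r)-D_{i-1}(r)<G,$$
so no agent is assigned the same step twice. Moreover, $P_n(r)-P_0(r)=FrC$ is an integer, which gives $D_n(r)-D_0(r)=GC$. The agents' consecutive intervals cover each residue modulo $G$ exactly $C$ times.

Every service step thus has aggregate $C$. Lemma 3.2 covers the signalling steps, and the trial sums alone decide whether a computation finishes. This proves (i). Signalling aggregates differ from $C$ by at most $w$, which proves (iii). The keys of other pairs remain uniform given a single agent's data, so (iv) follows from Lemma 3.5.

By (7), agent $i$ has received $\lfloor P_i(r)\rfloor-\lfloor P_{i-1}(r)\rfloor$ units after $r$ frames, signalling included. For $k$ in epoch $a\ge1$, the average $y_i(k)$ is therefore within $O(1/k)$ of a convex combination of $x_i(a)$ and $x_i(a-1)$.

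Epoch $a$ has at least $T_a/2$ frames. Pad its list of batches, if necessary, to length at least $s_a$. By Lemmas 3.2 and 3.5 and the choice of $T_0$, its computation finishes except with probability $2^{-s_a}$. The Borel–Cantelli lemma gives exactness. For $k$ in epoch $a\ge2$,
$$e(k)=O(1/k+2^{-s_{a-2}}),\qquad s_{a-2}\ge ck\ln n/n.$$
In epochs 0 and 1 we have $k=O(n/\ln n)$, and the claimed bound follows from $e(k)\le1$. ∎

**Remark 3.7 (Privacy among agents).** An exact scheme cannot hide everything from an agent, whose own limiting allocation reveals $\lambda^*$. Part (iv) limits one agent's knowledge to the population totals in (5). It does not hide those totals, and it does not cover coalitions of several agents.

## IV. Speed of private feedback loops

An agent can learn what the broadcasts conceal only by combining them with its own randomness. The aggregates carry too little information about that randomness for many agents to do so quickly. The argument below is related to converse bounds for group secret keys [17].

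**Theorem 4.1 (Lower bound).** Every scheme with leakage at most $\delta\le1/8$ satisfies
$$\bar e(k)\ge\max\Big\{\frac\theta{12k},\ \ 2^{-12}\,\theta\min\Big\{1,\frac1{n\delta}\Big\}e^{-8H/n}\Big\},\tag{8}$$
where $H=mk\ln(n+1)$. If the broadcast history before step $k$ takes at most $2^B$ values, (8) also holds with $H=B\ln2$. Here $1/0=\infty$.

*Proof.* First take $|A|=\lfloor n/2\rfloor$ in (3). As $v$ varies, the optimal share of the agents outside $A$ ranges over an interval of length at least $\theta/3$. Some point of this interval is at distance at least $\theta/(6k)$ from $k^{-1}\mathbb Z$. At least half the agents lie outside $A$, which gives the first bound.

Now take $|A|=q=\lfloor\min\{n/2,1/(8\delta)\}\rfloor$. Use the profile $g^{A,V}$, with $V$ uniform on $[0,1]$ and independent of all the $R_i$. Let $\omega$ be the broadcast history before step $k$. Since the $R_i$ are independent, mutual information satisfies
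$$\sum_{i=1}^nI(R_i;V,\omega)\le I(R_1,\dots,R_n;\omega\mid V,R_0)\le H.\tag{9}$$
The last inequality holds because, given $R_0$, the history $\omega$ takes at most $e^H$ values. Consequently at least $n/4$ agents outside $A$ satisfy $I(R_i;V,\omega)\le4H/n$.

Fix such an agent. Its cost does not depend on $V$, so $y_i^1(k)=f(R_i,\omega)$ for a fixed function $f$. Put $\eta=\mathbb E|f(R_i,\omega)-y_i^{*1}(V)|$.

Let $P$ be the law of $(V,\omega)$. Let $P_0$ be the product of the law of $V$ and the law of $\omega$ at $v=0$. Changing the $q$ costs one at a time stays within the family (3). Hence $P$ and $P_0$ are at total variation distance at most $q\delta\le1/8$. Let $\mathcal B$ be the set where the density of $P$ exceeds twice that of $P_0$, with respect to $P+P_0$. Then $P(\mathcal B)\le1/4$. By Markov's inequality, the event
$$E=\big\{|f(R_i,\omega)-y_i^{*1}(V)|\le4\eta,\ \ (V,\omega)\notin\mathcal B\big\}$$
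has probability at least $1/2$.

Let $Q$ be the product of the law of $R_i$ with $P$. Outside $\mathcal B$ we have $P\le2P_0$. Under $P_0$, the target $y_i^{*1}(V)$ is independent of $\omega$ and uniform on an interval of length $\theta q/n$. Therefore
$$Q(E)\le\frac{16\eta n}{\theta q}.$$
On the other hand, data processing for relative entropy, applied to the indicator of $E$, gives
$$\frac{4H}n\ge\frac12\ln\frac1{Q(E)}-\ln2.$$
Thus $\eta\ge\theta q\,e^{-8H/n}/(64n)$. Average over the agents and use $q/n\ge\frac1{16}\min\{1,1/(n\delta)\}$. ∎

The *settling time* at accuracy $\alpha$ is the least $k_0$ such that $e(k)\le\alpha$ for all $k\ge k_0$. Theorems 3.6 and 4.1 give the main result.

**Corollary 4.2 (Optimal settling time).** There is a constant $\alpha_0>0$ such that, for all $n\ge3$ and $0<\alpha\le\alpha_0$, the least settling time of a perfectly private exact scheme is
$$\Theta\Big(\frac1\alpha+\frac n{\ln n}\ln\frac1\alpha\Big).$$
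The order is unchanged if leakage $1/(8n)$ is allowed, or if $\bar e$ replaces $e$. In all these cases, reaching accuracy $\alpha$ requires $\Omega(n\ln(1/\alpha))$ broadcast bits.

A fixed positive leakage changes the picture. Independent Bernoulli demands, of the kind used in [1], hide one agent for a number of draws of order $n$. This leaves enough time for Algorithm 1 to take over.

**Theorem 4.3 (A rate independent of the population).** For each $\delta\in(0,1]$, there is an exact scheme with control unit (2) and leakage at most $\delta$ such that, for all $k\ge1$,
$$\bar e(k)\le\frac K{\delta\sqrt k}.$$

*Proof.* By Theorem 3.6, there is a multiple $k_0=O(n)$ of $F$ such that Algorithm 1 has $e(k)=O(1/k)$ for $k\ge k_0$. We run that algorithm but replace its service steps up to time $k_0$. Its signalling does not depend on those steps.

Group the early frames into blocks of $b=\lceil K_1/\delta^2\rceil$ frames, where $K_1$ is a large constant. In an incomplete last block, agents demand no service. Block $t$ has a public price $\lambda_t$ in the box $\|\lambda\|_\infty\le2L\sqrt m$, starting at zero. Put $d_i=(\nabla g_i)^{-1}$. On this box, $\|d_i\|_\infty\le M$ for a constant $M$.

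At the start of block $t$, agent $i$ draws independent bits $\beta_i^j$ and $\zeta_i^j$ for each resource, with respective means
$$\frac12+\frac{d_i^j(\lambda_t)}{4M}\qquad\text{and}\qquad\frac{Fd_i^j(\lambda_t)-3}{F-6}.$$
The second mean is clipped to $[\theta/2,1-\theta/2]$. In every frame $r$ of the block, the agent uses its service steps as follows:

- It demands in the first $2-u_i^j(r)$ of the first two steps.
- It demands $\beta_i^j$ and $1-\beta_i^j$ in the next two steps.
- It demands $\zeta_i^j$ in the remaining $F-6$ steps.

The totals of the $\beta_i$ give an unbiased estimate $\hat d_t$ of $n^{-1}\sum_id_i(\lambda_t)$, with variance $O(1/n)$. All agents take $\lambda_{t+1}$ to be the projection of $\lambda_t-\mu(\hat d_t-C/n)$ onto the box.

*Error.* The Jacobian of $d_i$ is symmetric and lies between $I/L$ and $I/\mu$. The noiseless update therefore contracts by the factor $1-\kappa$, and
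$$\mathbb E\|\lambda_t-\lambda^*\|_2=O\big((1-\kappa)^t+n^{-1/2}\big).$$
An agent's expected consumption per frame is Lipschitz in $\lambda_t$. It equals $Fy_i^*$ at $\lambda^*$, where clipping is inactive. Adding the bias and the martingale fluctuation, its expected cumulative error after $t=O(n)$ blocks is
$$O\big(b(1+t/\sqrt n+\sqrt t)\big)=O(b+b\sqrt t).$$
For $k\le k_0$, the expected cumulative error is thus $O(\sqrt{bk})$; when $k<b$, this bound is trivial. After $k_0$, the demands are those of Algorithm 1, which add only $O(1)$ to it. This proves the rate. Exactness is preserved because only finitely many demands were changed.

*Leakage.* Only the totals of the new bits can carry information. For neighbors, conditionally on the past totals, each new total is a sum of independent bits with means in $[\theta/2,1-\theta/2]$, and only one mean differs. Call its two values $p$ and $p'$.

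Following the decomposition in [18], regard each other bit as a fair coin with probability $\theta$. Condition on which bits are fair, say $N$ of them, and on the values of the rest. Relative to the binomial law with parameters $N+1$ and $1/2$, the remaining sum $l$ has density $1+(2p-1)v$, where $v=2l/(N+1)-1$. This density is at least $\theta$, and $\mathbb Ev^2=1/(N+1)$ under that binomial law. The $\chi^2$ divergence between the cases $p$ and $p'$, and hence their relative entropy, is at most $4/(\theta(N+1))$.

Averaging over $N$ bounds the relative entropy of one total by $4/(\theta^2n)$. There are $O(n/b)$ totals, so the chain rule gives relative entropy $O(1/b)$ for the entire view. For large $K_1$, Pinsker's inequality bounds the leakage by $\delta$. ∎

## V. Allocating resources through a dishonest control unit

A *dishonest* control unit may replace its rule by any other rule allowed in Definition 2.2. It still sends the same message to all agents. The *active leakage* is the supremum of the leakage over these rules. Exactness and errors continue to refer to the honest control unit.

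A scheme is *actively $\epsilon$-differentially private* if, for every such rule and all neighbors, the two laws of the view satisfy $P\le e^\epsilon P'$. Part (i) below is related to the observation of Balcer and Cheu [19] that shuffling single messages does not strengthen pure differential privacy.

**Theorem 5.1 (Limits under false broadcasts).**

(i) No exact scheme is actively $\epsilon$-differentially private for a finite $\epsilon$.

(ii) If the active leakage is at most $\delta$ and $(4en(n+1))^{mk}\delta\le1/2$, then $e(k)\ge\theta/8$.

*Proof.* Use the neighbors $g^{\{1\},0}$ and $g^{\{1\},1}$. By (4), their optimal shares for agent 1 differ by at least $\theta/2$.

Put $d=mk$, and let the control unit broadcast a fixed sequence $\omega$. The agents then act independently. Let $p_{i,\omega}$ be the law on $\{0,1\}^d$ of agent $i$'s first $k$ demands, with a prime marking the second profile. The generating polynomials of the aggregate sequence are $\Phi\Psi$ and $\Phi'\Psi$, where
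$$\Phi(z)=\sum_{x\in\{0,1\}^d}p_{1,\omega}(x)z^x$$
and $\Psi$ is the product of the other agents' polynomials.

These laws also describe the honest loop. Given $R_0$, the probability that the agents' demand sequences are $x_1,\dots,x_n$ equals
$$\prod_{i=1}^np_{i,\omega}(x_i),\tag{10}$$
where $\omega$ is now the honest response to the aggregate sequence $\sum_ix_i$.

For (i), differential privacy gives $\Phi(z)\le e^\epsilon\Phi'(z)$ for all positive $z$. Divide by $z^x$, and send $z_l$ to infinity if $x_l=1$ and to zero otherwise. Since both polynomials are multilinear, this yields $p_{1,\omega}(x)\le e^\epsilon p'_{1,\omega}(x)$. By (10), the laws of all demands in the honest loop obey the same inequality on every finite horizon. They therefore obey it on the infinite horizon, and cannot have different almost sure limits.

For (ii), take $z\in\{1-1/n,1\}^d$. Then $\Psi(z)\ge(1-1/n)^{(n-1)d}\ge e^{-d}$, and so $|\Phi(z)-\Phi'(z)|\le2\delta e^d$. The matrix that recovers the coefficients of an affine function from its values at $1-1/n$ and $1$ has absolute entries summing to at most $4n$. Applying it in every variable gives
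$$\|p_{1,\omega}-p'_{1,\omega}\|_1\le2\delta(4en)^d.$$
Group the terms (10) according to the $(n+1)^d$ possible aggregate sequences. The two honest laws of all demands up to time $k$ are then at total variation distance at most $\delta(4en(n+1))^d\le1/2$. The two expected errors of agent 1 consequently sum to at least $\theta/4$. ∎

Positive active leakage is therefore unavoidable. We now show that it can be arbitrarily small. Encryption is insufficient here: if some agents adopt a plan while others reject it, the service aggregates expose their shares. The agents must agree on whether to adopt it, although their only relay is the adversary.

We use cooperative jamming, as in [20], to make an alarm that the relay cannot suppress. Related tamper-evident signals appear in wireless pairing [21].

Keep the service rule of Section III, but take
$$s_0=\lceil K_1\ln(n/\delta)\rceil,\qquad T_0=K_2ns_0,$$
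for sufficiently large integer constants $K_1,K_2$. Signalling follows a fixed timetable with one pair per frame. A frame carries either one trial or one *published* bit, the partner contributing zero. The *report* is the sum that agents infer from the broadcast. An out-of-range report is read as zero.

Each agent has a private alarm, cleared at the start of an epoch. An agent who publishes $b$ raises its alarm if the report is not $b$. An agent who uses $b$ in a trial raises it if the report is not in $\{b,b+1\}$. The only false report that can go unnoticed is thus a trial sum of $0$ or $2$ reported as $1$. Alarms affect behavior only as specified below.

> **Algorithm 2: Signalling and adoption in epoch $a$, with $s=s_a$**
>
> 1. *Keys.* Each of the $O(n)$ pairs needed in steps 2 and 4 runs $Ks$ trials. Let $d$ be a constant such that $ds$ key bits suffice for each pair. A pair uses its first $(d+1)s$ trials reported as $1$. If any pair has fewer, all agents abandon the computation and keep the old plan. One member takes its own bits and the other takes the complements of its own. Each reads these as $\chi_0,\dots,\chi_d\in\mathbb F_{2^s}$. The first member publishes a fresh uniform $\zeta\in\mathbb F_{2^s}$ and $\sum_l\chi_l\zeta^l$. The second raises its alarm if its own evaluation differs. They discard $\chi_0$.
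> 2. *Token.* Agent $i$ draws a uniform $\pi_i\in\{0,1\}^s$. Using one-time pads along the path $1,\dots,n$ and back, all agents compute $\pi=\bigoplus_i\pi_i$.
> 3. *Roll call.* Each agent in turn publishes $3s$ fresh fair bits. In these frames, every other agent that was alarmed at the end of step 2 demands $(b,1-b)$ of resource 1 in the signalling steps, with a fresh fair $b$ each time.
> 4. *Computation.* The agents compute a plan of precision $s$ by Lemma 3.5, publishing each message under a one-time pad. Out-of-range values are replaced by defaults. Agents alarmed at the end of step 3 publish fresh fair bits instead.
> 5. *Adoption.* Agents not alarmed at the end of step 4 publish $\pi_i$, and the others publish fresh random strings. An agent adopts the new plan exactly when it was not alarmed at the end of step 4 and the reported strings sum to its value of $\pi$.

**Theorem 5.2 (Privacy under false broadcasts).** Let $0<\delta\le1/2$. Under Algorithm 2, for every dishonest control unit and any two admissible profiles, the laws of the view are within total variation distance $\delta$. With the honest control unit (2), the scheme is exact and perfectly private, and
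$$e(k)\le K/k\qquad\text{for all }k\ge Kn\ln(n/\delta).$$

*Proof.* Consider an epoch whose computation is not abandoned. Call it *clean* if no trial raises an alarm, every used trial has true sum $1$, and every bit published in steps 1 and 2 is reported correctly. This event is determined by the control unit's observations.

In a clean epoch, partners hold identical keys and all agents hold the same $\pi$. The published evaluation is masked by $\chi_0$, so the other key bits are secret and uniform. Each later padded bit is then uniform, independently of its plaintext and of everything observed earlier. This remains true if reports are falsified, since a false report merely flips a received plaintext bit.

We bound three bad events.

(a) *The epoch is not clean, yet nobody is alarmed after step 2.* Then all publications were reported correctly, and some pair holds different keys. Its fresh $\zeta$ must be a root of a previously fixed nonzero polynomial of degree at most $d$. This has probability $O(n2^{-s})$.

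(b) *Somebody is alarmed after step 2, yet somebody is not alarmed after step 3.* Consider the roll call of an agent not yet alarmed. Reveal to the control unit the set of jamming agents and the bits of all but one of them. It learns only the sum of two fresh fair bits, so it reports the called agent's bit correctly with conditional probability at most $3/4$. The event has probability at most $n(3/4)^{3s}\le n2^{-s}$.

(c) *The epoch is clean, somebody is alarmed after step 4, and the reported strings in step 5 sum to $\pi$.* The alarmed agent's string $\pi_i$ has appeared only under secret pads. The alarms depend only on published bits and reports. Hence $\pi$ is uniform given the observations and the alarms, and this event has probability at most $2^{-s}$.

Suppose that no bad event has occurred. Steps 1–3 do not use the costs. If the epoch is not clean, every agent is alarmed before step 4. The remaining traffic then consists of fresh random bits, and nobody adopts a plan.

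If the epoch is clean, the bits published in step 4 are uniform, and the alarms and step 5 do not depend on the costs. When somebody is alarmed after step 4, nobody adopts the plan, since (c) is excluded. When nobody is alarmed, every message was delivered correctly. The plan is then valid, and all agents apply the same test to the same reports. In every case the agents keep a common valid plan, so the next epoch's service aggregates equal $C$.

Thus the view, together with the alarms and tokens and stopped at the first bad event, has the same law for all admissible profiles. The distance between two full views is at most the probability that a bad event ever occurs. For large $K_1$, this is
$$\sum_{a\ge0}O(n2^{-s_a})\le\delta.$$

With an honest control unit, there are no alarms or bad events, so privacy is perfect. The five steps need $O(ns_a)$ frames and fit into epoch $a$ for large $K_2$. If the constant in step 1 is large, Chernoff's bound shows that the computation is abandoned with probability $O(n2^{-s_a})$. The proof of Theorem 3.6 now gives exactness and, in epoch $a\ge2$,
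$$e(k)=O(1/k+n2^{-s_{a-2}}).$$
Since $k=O(ns_{a-2})$ and $s_{a-2}\ge4\log_2n$, the right side is $O(1/k)$. ∎

**Remark 5.3 (Optimality of the delay).** For fixed $n$ and a fixed accuracy below $\theta/8$, Theorems 5.1 and 5.2 show that the optimal settling time is $\Theta(\ln(1/\delta))$ as $\delta\to0$. For $\delta=n^{-b}$ with fixed $b>1$ and a small fixed accuracy, Theorem 4.1 shows that the delay is optimal within a factor $O(\ln^2n)$.

## VI. Application to electric vehicle charging

The example in [1] has 1200 cars, 400 level 1 chargers and 500 level 2 chargers, with one broadcast every four hours. We multiply the numbers of cars and chargers by 1000 and use the quadratic costs (3), with $\theta=1/6$. Let $A$ be half of the fleet, and let $V\in\{0,1\}$ be a fair bit indicating whether its members have a higher cost for level 1 charging. By (4), this bit changes every other driver's optimal level 1 share by $\Delta=1/12$.

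The information bound (9) gives explicit numbers in this case. Under perfect privacy, $V$ is independent of the broadcasts. If $R_i$ were also independent of both, a driver outside $A$ would have expected error $\Delta/2$, after projecting its average onto the interval between the two optima. By Pinsker's inequality, its true expected error is at least
$$\Delta\Big(\frac12-\sqrt{I(R_i;V,\omega)/2}\Big).$$
Averaging over these drivers with (9) gives $\Delta(1/2-\sqrt{H/n})$, where $H=2k\ln(n+1)$. This is at least $1/48$ for all $k\le2678$, which is about 446 days. Throughout that period, no perfectly private scheme can reduce their mean error below half the error of an uninformed guess.

For a large fleet with slow feedback, faster convergence therefore requires some leakage, as in Theorem 4.3, or means outside the model, such as shared keys.

## VII. Conclusion

For smooth strongly convex costs with an interior optimum, aggregate feedback supports exact optimality and perfect privacy together. We determined the order of the time this takes. We also showed that a fixed positive leakage permits a mean error rate independent of the population, and that arbitrarily small leakage is attainable when the control unit lies.

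Our schemes assume exact counts and a fixed population of compliant agents, and their constants are not optimized. Noisy counts, arrivals and departures, and coalitions of agents remain open. So do the sharp rate for leakage between $1/n$ and a constant, and the joint dependence on $n$ and $\delta$ under false broadcasts.
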